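# Every Planar Distribution Is a Small-Bandwidth Limit of SVGD Fixed Points for a Gaussian Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Hsieh and Krause showed that stochastic approximation schemes for $N$ interacting particles approach the limit sets of the continuous-time particle system. For Stein variational gradient descent (SVGD), their stability estimate bounds the second moment on these sets by $O(N)$. We determine how far this can be improved for the Gaussian kernel of bandwidth $\ell\le1$. For the standard Gaussian target in the plane, small $\ell$ and any $N\ge\ell^{-2}$, we construct exact fixed points close to any prescribed distribution on a disc of radius $\sqrt{c_0\log(1/\ell)}$. These fixed points contain coincident particles, and we do not claim that they are stable. Conversely, for every dissipative potential with Lipschitz gradient, the second moment on the global attractor is $O(1+\log\min\{N,\ell^{-d}\})$. Hence, for the standard Gaussian target in each fixed dimension $d\ge2$, the worst case over bandwidths $\ell\le1$ is $\Theta(\log N)$. In dimension one, fixed points have uniformly bounded second moments.

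## 1 Introduction

The dynamical-systems approach to a particle algorithm has two parts. One shows that the iterates follow a continuous-time flow, and one then describes where that flow can end up. Karimi, Hsieh and Krause [9] carry out the first part for a broad family of schemes, including SVGD [11]. They conclude that the laws of the iterates approach an internally chain-transitive (ICT) set of the $N$-particle flow.

The size of this set is controlled by their condition of *dissipativity on average*. For SVGD they verify it for empirical measures only, with a rate proportional to $1/N$, and they ask when it holds more generally [9, Appendix C.2]. The resulting bound on the second moment is $O(N)$. Since SVGD is known for underestimating variance, one might expect the truth to be $O(1)$. One might also expect some resemblance between a limit set and the target. For narrow kernels, both expectations fail.

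**Contributions.** We work with the Gaussian kernel of bandwidth $\ell\le1$.

1. For the standard Gaussian target in the plane, exact fixed points with $N\ge\ell^{-2}$ particles become dense in Wasserstein space as $\ell\to0$ (Theorem 1). Their variance can be of order $\log(1/\ell)$.
2. For dissipative potentials with Lipschitz gradient, we prove a matching upper bound on the whole global attractor (Theorem 2). At fixed bandwidth it is uniform in $N$, although dissipativity on average cannot in general be made uniform in $N$ (Proposition 1).
3. Dimension two is the threshold for fixed points: on the line, their second moments are bounded uniformly in $N$ and $\ell$.

**Related work.** Liu and Wang [12] show that every SVGD fixed point integrates a certain space of functions exactly. Theorem 1 shows that, for narrow Gaussian kernels, these identities do not restrict the limiting distribution. Fixed points with too little variance are familiar, from all particles sitting at a mode to high-dimensional variance collapse [2, 15]. Spurious stationary measures of a related flow are studied in [10]. The mean-field convergence theorem of [13] and the small-bandwidth limit of [6] start from densities, so they do not cover our configurations.

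Time-averaged moment bounds that are uniform in $N$ are known when a bilinear term is added to the kernel [4, Lemma 5] or when Langevin noise is added [5]. See also [3, 14] for long-time results in these settings. For the unmodified Gaussian kernel and arbitrary initialization, we know of no earlier improvement on the $O(N)$ bound from [9].

Our construction is in the spirit of gluing along balanced networks, as in Kapouleas [8] and Ao, Musso, Pacard and Wei [1], where edges are replaced by long chains of weakly interacting pieces. We use no result from those papers.

## 2 SVGD and Its Limit Sets

Let the target be proportional to $e^{-V}$ on $\mathbb R^d$, and let $K(x,y)=\exp(-|x-y|^2/2\ell^2)$ with $0<\ell\le1$. For $\mathbf x\in(\mathbb R^d)^N$, let $\mu_{\mathbf x}$ be the empirical measure, and write $m_2(\mu)=\int|x|^2d\mu$. The particle flow $\Phi_t$ is given by
$$\dot x_i=b(x_i,\mu_{\mathbf x}),\qquad b(x,\mu)=\int\Big(\frac{x-y}{\ell^2}-\nabla V(y)\Big)K(x,y)\,\mu(dy).\tag{SVGD}$$
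A *fixed point* is a zero of this vector field. The discrete algorithm started there never moves, whatever the step sizes, and the Dirac mass at it forms an ICT set in the sense of [9].

**Assumption 1.** The gradient $\nabla V$ is $L$-Lipschitz, and $\langle x,\nabla V(x)\rangle\ge\alpha|x|^2-\beta$ for some $\alpha>0$ and $\beta\ge0$.

Under this assumption, the symmetrization argument of [9] gives, for $N$-point empirical measures,
$$\int\langle x,b(x,\mu)\rangle\,d\mu\le\iint\Big(\frac{\ell^{-2}+L}{2}|x-y|^2+\beta-\alpha|x|^2\Big)K\,d\mu\,d\mu\le C-\frac\alpha N m_2(\mu).\tag{1}$$
The flow therefore has an absorbing ball, and hence a *global attractor* $\mathcal A_{N,\ell}$ [7]. This is a compact set that attracts every bounded set and is a union of trajectories defined for all $t\in\mathbb R$. It contains every fixed point.

Inequality (1) gives $m_2=O(N)$ on $\mathcal A_{N,\ell}$. No inequality of this form can do better.

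**Proposition 1.** *Let $V=|x|^2/2$ and let $N$ be even. Suppose $\int\langle x,b\rangle d\mu\le\beta'-\alpha'm_2(\mu)$ for all $N$-point empirical measures, with $\alpha'>0$. Then $\alpha'\le1/N$ and $\beta'\ge1/10$.*

## 3 Main Results

### 3.1 Fixed points with a prescribed distribution

**Theorem 1.** *There are constants $c_0,\ell_0>0$ with the following property. Let $d=2$, $V=|x|^2/2$, $\ell\le\ell_0$ and $N\ge\ell^{-2}$. For every probability measure $\nu$ supported in $\{|x|^2\le c_0\log(1/\ell)\}$, there is a fixed point $\mathbf x\in(\mathbb R^2)^N$ of (SVGD) with*
$$W_2(\mu_{\mathbf x},\nu)\le\ell^{1/101}.$$

By truncation, every probability measure on the plane is a weak limit of fixed points as $\ell\to0$. It is a $W_2$-limit if its second moment is finite. We have not optimized the exponents.

**Proof idea.** Place $w$ particles at one site. In the force balance, the inward pull on that site is proportional to $w^2$, while its mass is proportional to $w$. The load of $M$ chains of single particles can therefore be carried by chains of multiplicity about $\sqrt M$. For large $M$, the supports have negligible mass compared with what they carry.

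We build such supports explicitly. A small heavy *ring* around the origin holds itself up by repulsion. For each atom of a discretization of $\nu$, two radial *posts* stand on the ring. A *lintel* joins their tips, and many short radial *bristles* stand on the lintel. Almost all particles lie in the bristles. Each level is much lighter than the one below it, which lets us solve all the equations at once with Brouwer's theorem. A post reaching radius $R$ must thicken towards its base by a factor $e^{O(R^2)}$, and this restricts $R^2$ to order $\log(1/\ell)$. The details are in Appendices A and B.

### 3.2 The matching upper bound

**Theorem 2.** *Suppose Assumption 1 holds, let $\ell\le1$, and set $n_*=\min\{N,\ell^{-d}\}$. There are $C,c>0$, depending only on $d,L,\alpha,\beta$, such that:*

1. *For every $\mathbf x\in\mathcal A_{N,\ell}$ and $s>0$,*
$$\mu_{\mathbf x}(|x|\ge s)\le C\sqrt{n_*}\,e^{-cs\min\{s,1/\ell\}},\qquad m_2(\mu_{\mathbf x})\le C(1+\log n_*).$$
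2. *If $d=1$, every fixed point satisfies $m_2(\mu_{\mathbf x})\le C$.*

**Corollary 1.** *Let $V=|x|^2/2$, fix $d\ge2$, and put $S(N,\ell)=\max_{\mathbf x\in\mathcal A_{N,\ell}}m_2(\mu_{\mathbf x})$. Then $S(N,\ell)=\Theta(\log(1/\ell))$ as $\ell\to0$, uniformly in $N\ge\ell^{-2}$, and*
$$\sup_{\ell\le1}S(N,\ell)=\Theta(\log N)\qquad(N\to\infty).$$
*Both lower bounds are attained at fixed points, also when $m_2$ is replaced by the total variance.*

The upper bound transfers to the algorithms of [9], since ICT sets are compact and invariant.

**Corollary 2.** *In the setting of Theorem 2, let $\mathcal S\subset\mathcal P_2((\mathbb R^d)^N)$ be compact, with $(\Phi_t)_\#\mathcal S=\mathcal S$ for all $t\ge0$. If the laws of random iterates $\mathbf x_k$ approach $\mathcal S$ in $W_2$, then $\limsup_k\mathbb E\,m_2(\mu_{\mathbf x_k})\le C(1+\log n_*)$.*

Theorem 2, the corollaries and Proposition 1 are proved in Appendix C.

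## 4 Conclusion

For Gaussian kernels with $\ell\le1$, the $O(N)$ stability bound of [9] improves to $O(\log N)$. In dimension $d\ge2$ it improves no further if the bound is to be uniform in the bandwidth. Convergence to an ICT set, or even to a fixed point, does not by itself constrain the distribution produced by narrow-kernel SVGD in the plane. A sampling guarantee in this regime has to use further information, such as random initialization, noise, or stability of the limit. We leave open the analogue of Theorem 1 for non-planar $\nu$ and for other targets.

## A Properties of Columns and Rings

In Appendices A and B we take $V=|x|^2/2$ and identify $\mathbb R^2$ with $\mathbb C$. Put $w_k$ particles at $\ell y_k$, where $y_k=r_ke^{\mathrm i\theta_k}$. We call $k$ a *site* and $w_k$ its *weight*. With $\tau^2=\ell^2/(1+\ell^2)$, define
$$c_{ik}=w_iw_ke^{-|y_i-y_k|^2/2},\qquad F_{ki}=c_{ik}(y_k-y_i-\tau^2y_k),\qquad F_k=\sum_iF_{ki},$$
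where the sum includes $i=k$. The drift at site $k$ equals $(1+\ell^2)F_k/(\ell Nw_k)$, so we must solve $F_k=0$ for all $k$. These equations make sense for positive real weights and are preserved when all weights are multiplied by a common factor.

Since $\operatorname{Im}(\bar y_kF_{ki})=c_{ik}r_ir_k\sin(\theta_k-\theta_i)$, every configuration satisfies
$$\sum_k\operatorname{Im}(\bar y_kF_k)=0.\tag{A.1}$$

Set
$$\varepsilon=\tau^{1/100},\qquad\Lambda=\log(1/\tau),\qquad R^2=c_0\log(1/\ell),\qquad f(a)=ae^{-a^2/2}.$$
We first fix a large absolute constant $A$, then a small $c_0$, and finally take $\ell$ small. The notation $\tilde O(\cdot)$ hides constants and fixed powers of $\Lambda$. All estimates are uniform in $\nu$ and $N$.

### A.1 Ideal columns

Posts and bristles are both perturbations of the following radial chain. Its data are $(\rho,\rho',w_0,w)$, with
$$\min\{\rho,\rho'-\rho\}\ge\tau^{-1/2},\qquad\tau\rho'\le2R,\qquad1\le w\le\varepsilon w_0,\qquad w_0\le1/\tau.$$
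The sites are $0,\dots,H$, where $H=\lceil(\rho'-\rho)/A\rceil$. Site $0$ is the *foot* and site $H$ is the *tip*.

For a parameter $A'\in[A-2,A+2]$, put $\varphi=f(A')$ and $\bar r_j=\rho+jA$. Define
$$w_H^2=\frac{\varphi w^2}{\tau^2\bar r_H},\qquad w_{H-1}=w,\qquad w_{j-1}^2=w_j^2\Big(1+\frac{\tau^2\bar r_j}{\varphi}\Big)\quad(2\le j<H).$$
The nominal loads $P_j=\tau^2\sum_{k\ge j}w_k^2\bar r_k$ decrease in $j$ and satisfy $P_{j+1}=\varphi w_j^2$ for $1\le j<H$. For these $j$,
$$w\le w_j\le w\exp\big(C_A\tau^2\rho'(\rho'-\rho)\big)\le w/\varepsilon.\tag{A.2}$$
The last inequality determines our choice of $c_0$. Also, $w/w_H=\tilde O(\varepsilon^{50})$.

Let $\bar a_j>1$ solve $w_{j-1}w_jf(\bar a_j)=P_j$. Then $\bar a_j=A'+o(1)$ for $1<j<H$, while $\bar a_1$ and $\bar a_H$ lie between $A'-o(1)$ and $O(\sqrt\Lambda)$.

For $u\in[-1,1]^H$, set $a_j=\bar a_j+u_j/\bar a_j\ge A/2$, and place site $k$ at $r_k=\rho+a_1+\dots+a_k$ on the positive real axis. Write $D_{ik}=|r_k-r_i|$ and $q_k=\sum_{i=0}^Hc_{ik}$. For this isolated chain,
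$$\sum_{k\ge j}F_k=G_j-Z_j,\qquad G_j=\sum_{i<j\le k}c_{ik}D_{ik},\qquad Z_j=\tau^2\sum_{k\ge j}q_kr_k.$$
Let $\sum^{(j)}$ denote the sum over pairs $i<j\le k$ other than $(j-1,j)$.

**Lemma A.1.** *If $A$ is large enough, the following hold for all $A'$, $u$ and $1\le j\le H$.*

1. *Both $c_{j-1,j}a_j$ and $Z_j$ lie in $[P_j/3,3P_j]$, and $c_{j-1,j}\le\varphi\min\{w_{j-1},w_j\}^2$.*
2. *$\sum^{(j)}c_{ik}D_{ik}^4\le c_{j-1,j}/A$.*
3. *The map $\Psi_j(u)=u_j+\log(G_j/Z_j)$ sends $[-1,1]^H$ into $[-\frac12,\frac12]^H$ and is $\frac12$-Lipschitz in the supremum norm.*

*Moreover, $A'$ can be chosen so that $r_H=\rho'$ at the fixed point $u^*$ of $\Psi$.*

*Proof.* Call a function of $u$ *small* if its supremum and its Lipschitz constant are both $O(1/A)$. The function
$$u_j+\log\frac{c_{j-1,j}a_j}{P_j}=\log\Big(1+\frac{u_j}{\bar a_j^2}\Big)-\frac{u_j^2}{2\bar a_j^2}\tag{A.3}$$
is small. Together with $P_j\le2\varphi\min\{w_{j-1},w_j\}^2$, this proves the assertions about $c_{j-1,j}$ in item 1.

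For $i<j\le k$, expanding $D_{ik}^2$ gives
$$c_{ik}=\frac{\prod_{i<m\le k}c_{m-1,m}}{\prod_{i<m<k}w_m^2}\exp\Big(-\sum_{i<m<m'\le k}a_ma_{m'}\Big)\le c_{j-1,j}\,e^{-a_j(D_{ik}-a_j)}.$$
For the inequality, match each bond $m\ne j$ with its endpoint nearer to bond $j$, and use the bound on $c_{m-1,m}$ from item 1. If $k-i\ge2$, then $a_j(D_{ik}-a_j)$ is at least $D_{ik}$ and at least $(k-i-1)A^2/4$. At most $h$ of the pairs have $k-i=h$. The sum in item 2 is therefore at most $Cc_{j-1,j}\sum_{h\ge2}he^{-(h-1)A^2/8}$, which proves item 2.

The functions $\log c_{ik}$ and $\log(c_{ik}D_{ik})$ have Lipschitz constant at most $2$ for adjacent sites, and at most $D_{ik}^2$ for nonadjacent ones. By item 2 and the bound on $c_{j-1,j}$, both $\log(G_j/(c_{j-1,j}a_j))$ and $\log(q_k/w_k^2)$ are small.

The function $\log(r_k/\bar r_k)$ is small too. Indeed, $|a_j-A|\le3$ except for two bonds of length $\tilde O(1)$, and $r_k$ has Lipschitz constant at most $2k/A$. Now $Z_j/P_j$ is a fixed convex combination of the products $(q_k/w_k^2)(r_k/\bar r_k)$, so its logarithm is small. With (A.3), this proves items 1 and 3.

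Finally, $u^*$ depends continuously on $A'$, and $r_H=\rho+H(A'+O(1/A))+\tilde O(1)$. This is less than $\rho'$ at $A'=A-2$ and greater than $\rho'$ at $A'=A+2$. ∎

We fix such an $A'$ and call the result the *ideal column* with data $(\rho,\rho',w_0,w)$.

### A.2 The linearized ring

Let $n$ be large and odd, let $\omega=e^{2\pi\mathrm i/n}$, and let $B\ge4$. On $\mathbb C^{\mathbb Z/n}$, with norms taken for the uniform probability measure, define
$$(Tv)_j=\frac{\omega v_{j+1}-v_j}{\omega-1},\qquad Q_B\sigma=\sigma-B^2\operatorname{Re}\sigma,\qquad\mathcal L=T^*Q_BT-I.$$

**Lemma A.2.** *For all $\xi,\xi'$ there is a unique pair $(v,\gamma)$ with $\operatorname{Im}\sum_jv_j=0$, $\gamma\in\mathbb R$ and $\mathcal Lv+\mathrm i\gamma=T^*\xi+\xi'$. It satisfies*
$$\|v\|_\infty+\|Tv\|_\infty\le CB^2(\|\xi\|_\infty+\|\xi'\|_1\log n).$$

*Proof.* On the mode $\omega^{mj}$, the operator $T$ multiplies by $\lambda_m=(\omega^{m+1}-1)/(\omega-1)$. We have $\lambda_{-1}=0$ and $|\lambda_0|=|\lambda_{-2}|=1$. For all other $m$ we have $|\lambda_m|\ge\sqrt2$. In addition, $|\lambda_m|\ge\frac2\pi\operatorname{dist}(m+1,n\mathbb Z)$.

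Mode $-1$ of the equation says $\hat v_{-1}=-\hat\xi'_{-1}$. Put $\sigma=Tv$, so that $\hat\sigma_{-1}=0$, and let
$$h_j=\xi_j+\sum_{m\ne-1}\frac{\hat\xi'_m}{\bar\lambda_m}\omega^{mj},\qquad\|h\|_\infty\le\|\xi\|_\infty+C\|\xi'\|_1\log n.$$
With $e_m=1-|\lambda_m|^{-2}$, the remaining modes read
$$e_m\hat\sigma_m-\tfrac{B^2}2\big(\hat\sigma_m+\overline{\hat\sigma_{-m}}\big)+\mathrm i\gamma\mathbf 1_{m=0}=\hat h_m\qquad(m\ne-1).\tag{A.4}$$
For $m=0$, this is $-B^2\hat\sigma_0+\mathrm i\gamma=\hat h_0$, with $\hat\sigma_0$ real. For $m=1$, it is $(e_1-B^2/2)\hat\sigma_1=\hat h_1$.

The other modes form $2\times2$ systems in $(\hat\sigma_m,\overline{\hat\sigma_{-m}})$. Their entries are $O(B^2)$. Since $e_m+e_{-m}\ge1/2$, their determinants satisfy
$$e_me_{-m}-\tfrac{B^2}2(e_m+e_{-m})\le1-B^2/4.$$
This gives unique solvability and $\|\sigma\|_2+|\gamma|\le C\|h\|_2$.

By (A.4), the function $Q_B\sigma-h+\mathrm i\gamma$ has Fourier coefficients $|\lambda_m|^{-2}\hat\sigma_m$ for $m\ne-1$. Its coefficient at $-1$ is $O(B^2\|h\|_2)$. Summing the coefficients gives $\|\sigma\|_\infty\le\|Q_B\sigma\|_\infty\le CB^2\|h\|_\infty$. Finally, Cauchy–Schwarz gives $\|v\|_\infty\le|\hat v_{-1}|+C\|\sigma\|_2$. ∎

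## B The Main Theorem

### B.1 The construction

We may replace $\nu$, at a $W_2$-cost of $\tilde O(\varepsilon)$, by a measure $\sum_{s\ge1}p_s\delta_{z_s}$ with $\tilde O(\varepsilon^{-2})$ atoms, where $\varepsilon\le|z_s|\le R$ and the arguments are pairwise at least $\varepsilon^3$ apart. To do so, project onto an $\varepsilon$-net of this annulus. Then move each argument in turn to the nearest unused one of $\lfloor2\pi\varepsilon^{-3}\rfloor$ equally spaced angles. Put $\rho_s=|z_s|/\ell$.

For each piece we specify nominal weights and a compact convex set of coordinates.

**Ring:** Choose an odd $n\in[\varepsilon^{-88},\varepsilon^{-88}+2]$. Define $B_0$ and $\rho_0$ by
$$|\omega-1|^2e^{-B_0^2/2}=\tau^2,\qquad\rho_0|\omega-1|=B_0.$$
Thus $e^{-B_0^2/2}\asymp\varepsilon^{24}$ and $\rho_0\asymp B_0\varepsilon^{-88}$. The ring has $n$ sites of weight $W_0=\varepsilon^{-84}$, at
$$y_j=\rho_0\omega^j(1+v_j),\qquad\operatorname{Im}\sum_jv_j=0,\qquad\|v\|_\infty+\|Tv\|_\infty\le\varepsilon^{12}.$$

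**Columns:** Given an ideal column and an existing site $r_0e^{\mathrm i\theta_0}$ that serves as its foot, place the other sites by
$$r_j=r_{j-1}+a_j(u),\qquad\theta_j=\theta_{j-1}+t_j,\qquad|u_j-u_j^*|\le\delta,\qquad|t_j|\le\delta\vartheta_j/\rho'.$$
For posts we use $\delta=\varepsilon^6$ and $\vartheta_j=1$. For bristles we use $\delta=\varepsilon$ and $\vartheta_j=j^{-2}$.

**Posts:** For each $s$, take two columns with data $(\rho_0,\rho_s,W_0,\varepsilon^{-58})$. Their feet are the ring sites $j_\pm$ for which $\arg\omega^{j_\pm}$ is nearest to $\arg z_s\pm\varepsilon^4$. Their tips lie at $\rho_s\omega^{j_\pm}(1+O(\varepsilon^6))$. The displacement between the tips is therefore
$$\Delta=\Delta^*(1+O(\varepsilon^2)),\qquad\Delta^*=\rho_s(\omega^{j_+}-\omega^{j_-}),\qquad|\Delta^*|\asymp\varepsilon^4\rho_s.$$

**Lintels:** Join the two tips by a chain with sites $0,\dots,J$. Its feet $0$ and $J$ are the tips, and its other sites have weight $W_1=\varepsilon^{-40}$. Define $B_1$ by $e^{-B_1^2/2}=\varepsilon^2$, and put $P=W_1^2f(B_1)=B_1\varepsilon^{-78}$.

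Let $d_j>1$ solve $w_{j-1}w_jf(d_j)=P$ for the nominal weights. Then $d_j=B_1$ except at the two ends, where $B_1\le d_j=O(\sqrt\Lambda)$. Choose $J$ so that $\sum d_j=|\Delta^*|+\tilde O(1)$. With $\zeta=\Delta/\sum d_j$, set
$$y_j-y_{j-1}=d_j\zeta(1+\sigma_j),\qquad\sum_jd_j\sigma_j=0,\qquad|\sigma_j|\le\varepsilon.$$
Note that $|\zeta|=1+O(\varepsilon^2)$, $J=\tilde O(\varepsilon^{-96})$ and $1/J=\tilde O(\varepsilon^{95})$.

**Bristles:** On lintel $s$, place $\lceil p_s\varepsilon^{-76}\rceil$ columns with data $(\rho_s,\rho_s+\varepsilon^{-98},W_1,1)$. Choose their feet in the middle half of the lintel, at least $\varepsilon^{-18}$ sites apart.

Let $\mathcal X$ be the product of all these coordinate sets. A point of $\mathcal X$ determines all positions continuously, in the order ring, posts, lintels, bristles. Every column has $r_0=\rho(1+O(\delta^2))$.

**Proposition B.1.** *For any weights within a factor $1\pm\varepsilon^{24}$ of the nominal ones, some point of $\mathcal X$ satisfies $F_k=0$ at every site.*

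### B.2 Proof of Proposition B.1

We first bound the interactions between pieces. We then define, one piece at a time, a continuous map $\mathcal X\to\mathcal X$ whose fixed points are equilibria.

**§ Interactions between pieces.** Call two sites *near* if their distance is at most $\Lambda$. Weights, radii and the number of sites are polynomial in $1/\tau$. The total contribution of all other pairs is therefore smaller than every power of $\tau$, and we absorb it into the errors below. Each site is near $\tilde O(1)$ sites, and $|F_{ki}|=\tilde O(c_{ik})$ for near pairs.

Two pieces contain a near pair only if one is attached to the other, for the following reasons.

- Pieces for different atoms, the two posts of one atom, and a post and a bristle are separated by an angle $\gtrsim\varepsilon^4$, at radii at least $\rho_0/2$.
- The ring is radially far from all lintels and bristles.
- The feet of two bristles on one lintel differ in angle by $\gtrsim\varepsilon^{-18}/\rho_s$, while each bristle stays within angle $2\varepsilon/\rho_s$ of its foot.

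Consider an attachment. Let $0$ be the foot, let $k\ge1$ be a site of the attached chain, numbered from that foot, and let $i\ne0$ be a site of the supporting piece. The angle between $y_k-y_0$ and $y_i-y_0$ is at least $\pi/2-O(\varepsilon)$. Indeed, columns are radial and lintels are tangential up to an angle $O(\varepsilon)$, and every chord of the ring equals the corresponding chord of the regular polygon times $1+O(\varepsilon^{12})$.

If $i$ and $k$ are near, both are therefore within $2\Lambda$ of the foot, and
$$|y_k-y_i|^2\ge|y_k-y_0|^2+|y_i-y_0|^2-o(1).$$
Since $w_i\le2w_0$, we get $c_{ik}\le3e^{-|y_i-y_0|^2/2}c_{0k}$. Summing over such $i$ gives
$$\sum_ic_{ik}=\tilde O(\eta)\,c_{0k},\qquad\eta=\begin{cases}\varepsilon^{24}&\text{if the support is the ring,}\\ \varepsilon^2&\text{otherwise.}\end{cases}\tag{B.1}$$

We also have $c_{0k}=O(c_{01})=O(w_1^2)$. For columns this follows from Lemma A.1, because the angles only increase distances and change $c_{01}$ by a factor $1+o(1)$. For lintels it follows from the definition of $d_j$. Hence the sum of the magnitudes of the forces that a piece exerts on its support is
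$$\tilde O(\varepsilon^{-118})\ \text{for a post},\qquad\tilde O(\varepsilon^{-80})\ \text{for a lintel},\qquad\tilde O(1)\ \text{for a bristle}.\tag{B.2}$$

**§ The ring.** Let $g_j$ be the sum of $c_{ik}(y_k-y_i)$ over near pairs of ring sites whose short arc runs counterclockwise from $i$ to $k$ and contains the bond $(j,j+1)$. These pairs exert the repulsive force $g_{j-1}-g_j$ on site $j$.

We have $y_{j+1}-y_j=\rho_0\omega^j(\omega-1)(1+(Tv)_j)$. Expand the adjacent pair to first order. Nonadjacent pairs have relative size $\tilde O(e^{-3B_0^2/2})$, so
$$g_j=W_0^2e^{-B_0^2/2}\rho_0\omega^j(\omega-1)\big(1+(Q_{B_0}Tv)_j+\xi_j\big),\qquad\|\xi\|_\infty=\tilde O(\varepsilon^{24}).$$
The terms $-\tau^2c_{ij}y_j$ from ring sites $i$ sum to $-\tau^2W_0^2y_j(1+\tilde O(\varepsilon^{24}))$. By (B.2), the forces from all posts have total magnitude $\tilde O(\varepsilon^{-120})$, whereas $n\tau^2W_0^2\rho_0\gtrsim\varepsilon^{-144}$.

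Put $E_j=F_j/(\tau^2W_0^2\rho_0\omega^j)$. The definition of $B_0$ and the identity $T^*1=1$ now give
$$E=\mathcal Lv+T^*\xi+\xi',\qquad\|\xi'\|_1=\tilde O(\varepsilon^{24}).$$
Use Lemma A.2 to solve $\mathcal L\tilde v+\mathrm i\gamma=E$, and set $v^+=v-\tilde v$. Then $\mathcal Lv^+-\mathrm i\gamma=-T^*\xi-\xi'$, so
$$\|v^+\|_\infty+\|Tv^+\|_\infty=\tilde O(\varepsilon^{24})\le\varepsilon^{12}.$$
If $v^+=v$, then $E_j=\mathrm i\gamma$ for all $j$.

**§ Radial equations for columns.** Fix a post or a bristle, and define
$$X_j=\sum_{k\ge j}\operatorname{Re}(e^{-\mathrm i\theta_k}F_k),\qquad Y_j=\sum_{k\ge j}\operatorname{Im}(\bar y_kF_k)\qquad(1\le j\le H).$$
Let $c^\circ_{ik}$, $G_j$ and $Z_j$ refer to the ideal column at the same $u$. For distinct sites of the column, $|\theta_k-\theta_i|\le\delta D_{ik}/\rho'$, and all radii are at most $2\rho'$. Hence
$$c_{ik}=c^\circ_{ik}\big(1+O(\delta^2D_{ik}^2)\big),\qquad c_{ik}\le2c_{ik}^\circ.$$
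The radial component of $F_{ki}$ is
$$c_{ik}(r_k-r_i-\tau^2r_k)+c_{ik}r_i\big(1-\cos(\theta_k-\theta_i)\big).$$
Sum over $k\ge j$ and $0\le i\le H$, and apply Lemma A.1. The first terms give $G_j-Z_j+\tilde O(\delta^2)P_j$. The second give at most $\tilde O(\delta^2/\rho')\sum_{k\ge j}P_k=\tilde O(\delta^2)P_j$.

By (B.1), the other sites of the support contribute $\tilde O(\eta)c_{j-1,j}$, and only when $j\le2\Lambda$. Here we used $c_{0k}=O(c_{j-1,j})$ for $k\ge j$. For a post, the lintel contributes $\tilde O(\varepsilon^{-80})$, while $P_j\ge\varphi\varepsilon^{-116}$. Since $\eta\le\delta^2$,
$$X_j=G_j-Z_j+\tilde O(\delta^2)P_j.$$

Set $u_j^+=u_j+\log(1+X_j/Z_j)$. Because $G_j/Z_j\in[e^{-2},e^2]$, this is well defined and equals $\Psi_j(u)+\tilde O(\delta^2)$. Therefore
$$|u_j^+-u_j^*|\le\delta/2+\tilde O(\delta^2)\le\delta.$$

**§ Angular equations for columns.** Set
$$t_j^+=t_j-\frac{Y_j}{c_{j-1,j}r_{j-1}r_j}.$$
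Pairs within the column contribute $\sum_{i<j\le k}c_{ik}r_ir_k\sin(\theta_k-\theta_i)$ to $Y_j$. The adjacent pair contributes $\sin t_j$ to the quotient. For the other pairs,
$$\frac{r_ir_k}{r_{j-1}r_j}\le D_{ik},\qquad|\theta_k-\theta_i|\le(k-i)\frac{\delta\vartheta_{i+1}}{\rho'}\le D_{ik}^3\frac{\delta\vartheta_j}{\rho'},$$
where the last step uses $j/(i+1)\le k-i$. By Lemma A.1(2), these pairs contribute at most $(3/A)\delta\vartheta_j/\rho'$ to the quotient.

The other sites of the support contribute $\tilde O(\eta/\rho)$ to the quotient, again only for $j\le2\Lambda$. For both kinds of column $\eta\rho'/\rho=\tilde O(\delta^2)$, so this is $\tilde O(\delta^2)\vartheta_j/\rho'$. For a post, $\rho'/\rho=\tilde O(\varepsilon^{-12})$, and the lintel contributes
$$\tilde O\Big(\frac{\varepsilon^{-80}\rho'}{\varepsilon^{-116}\rho^2}\Big)=\tilde O(\varepsilon^{12}/\rho')=\tilde O(\delta^2/\rho').$$
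Altogether,
$$|t_j^+|\le|t_j|^3+\big(3\delta/A+\tilde O(\delta^2)\big)\vartheta_j/\rho'\le\delta\vartheta_j/\rho'.$$
If $(u^+,t^+)=(u,t)$, then all $X_j$ and $Y_j$ vanish, and so $F_1=\dots=F_H=0$.

**§ Lintels.** For $1\le j\le J$, put $S_j=\sum_{k=j}^{J-1}F_k$, so that $S_J=0$. A first-order expansion gives
$$c_{j-1,j}(y_j-y_{j-1})=P\zeta\big(1+Q_{d_j}\sigma_j+\tilde O(\varepsilon^2)\big).$$
Repulsive forces within $\{j,\dots,J-1\}$ cancel in $S_j$. Besides bonds $j$ and $J$, four contributions remain.

- Nonadjacent near pairs that straddle bond $j$ or bond $J$ contribute $\tilde O(e^{-B_1^2/2})P$.
- Post sites other than the tips contribute $\tilde O(\varepsilon^2)P$, by (B.1).
- The terms $-\tau^2c_{ik}y_k$ within the chain contribute $\tilde O(J\tau W_1^2)=\tilde O(\varepsilon^{-76})$.
- The bristles contribute $\tilde O(\varepsilon^{-76})$, by (B.2).

Each is $\tilde O(\varepsilon^2)P$. Thus
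$$S_j/(P\zeta)=Q_{d_j}\sigma_j-Q_{d_J}\sigma_J+\tilde O(\varepsilon^2).$$

The map $Q_{d_j}$ multiplies real parts by $1-d_j^2\le-1$ and fixes imaginary parts. There is consequently a unique $\gamma'\in\mathbb C$ for which
$$\sigma_j^+=\sigma_j-Q_{d_j}^{-1}\big(S_j/(P\zeta)-\gamma'\big)$$
satisfies $\sum d_j\sigma_j^+=0$. The numbers $Q_{d_j}\sigma_j^+$ agree with each other up to $\tilde O(\varepsilon^2)$. By the constraint, a convex combination of their real parts vanishes, and so does a convex combination of their imaginary parts. Hence $|\sigma_j^+|=\tilde O(\varepsilon^2)\le\varepsilon$.

If $\sigma^+=\sigma$, then $S_j$ is independent of $j$. Since $S_J=0$, we get $F_1=\dots=F_{J-1}=0$.

**§ Concluding the proof.** Together, the updates define a continuous self-map of the compact convex set $\mathcal X$. By Brouwer's theorem it has a fixed point. At that point all forces vanish outside the ring, and $E_j=\mathrm i\gamma$ on the ring. Identity (A.1) becomes $\gamma\sum_j\operatorname{Re}(1+v_j)=0$, so $\gamma=0$. ∎

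### B.3 Proof of Theorem 1

**§ Distribution of the mass.** All bristles have the same number $H\asymp\varepsilon^{-98}$ of sites above the foot. By (A.2), their weights are $1+\tilde O(\varepsilon^2)$, except at the tip. In every column the tip has weight at most $w\varepsilon^{-51}$. Each bristle therefore has total weight $H(1+\tilde O(\varepsilon^2))$.

The ring, the posts and the lintels have total weights $O(\varepsilon^{-172})$, $\tilde O(\varepsilon^{-161})$ and $\tilde O(\varepsilon^{-138})$, respectively. The total nominal weight is thus $N_0\asymp\varepsilon^{-174}$. The fractions carried by the bristles of the various atoms differ from $(p_s)$ by $\tilde O(\varepsilon^2)$ in total.

**§ Integer weights.** Multiply all nominal weights by $N/N_0$, and round each up or down so that the sum is $N$. Nominal weights are at least $1$, and $N\ge\ell^{-2}\ge\varepsilon^{-200}/2$. The relative rounding errors are therefore $O(\varepsilon^{26})$. By homogeneity, Proposition B.1 gives a fixed point with exactly $N$ particles.

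In the original coordinates, the bristles of atom $s$ lie within $\tilde O(\varepsilon^2)$ of $z_s$, and all particles lie within distance $2R$ of the origin. Hence $W_2(\mu_{\mathbf x},\nu)=\tilde O(\varepsilon)$, which is at most $\ell^{1/101}$ for small $\ell$. ∎

## C Proofs of the Moment Bounds

### C.1 A local form of dissipativity

Write $\langle x\rangle=\sqrt{1+|x|^2}$ and $\chi(t)=1/(1+e^{-t})$. Given $s$ and $\kappa$, set
$$\psi_s(x)=\chi(\kappa(\langle x\rangle-s)),\qquad g(x)=\chi'(\kappa(\langle x\rangle-s))\le e^{-\kappa|\langle x\rangle-s|}.$$
Partition $\mathbb R^d$ by any grid of cubes $Q$ of side $\ell$, with centres $x_Q$. For a finitely supported positive measure $\mu$, put $p_Q=\mu(Q)$, $g_Q=g(x_Q)$ and $I(\mu)=\int\langle\nabla\psi_s(x),b(x,\mu)\rangle\,\mu(dx)$.

**Lemma C.1.** *Under Assumption 1, there are $\lambda\in(0,1/10]$ and $C$, depending only on $d,L,\alpha,\beta$, such that for $1\le\kappa\le\min\{\lambda s,1/\ell\}$,*
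$$I(\mu)\le\kappa^2\Big(C\sum_{\langle x_Q\rangle<s/2}g_Qp_Q^2-\sum_Qg_Qp_Q^2\Big).$$

*Proof.* Put $t=|x-y|/\ell$. Since $|\chi''|\le\chi'$, we have $g(y)\le e^tg(x)$ and $\|\nabla^2\psi_s\|\le2\kappa^2g$. Assumption 1 gives
$$-\langle\nabla\psi_s(x),\nabla V(y)\rangle\le\kappa g(x)(\alpha+\beta+Lt-\alpha\langle x\rangle).\tag{C.1}$$
Symmetrizing the repulsive term in $x$ and $y$, we obtain
$$I(\mu)\le\iint g(x)\big(\kappa^2t^2e^t+\kappa(\alpha+\beta+Lt)-\alpha\kappa\langle x\rangle\big)e^{-t^2/2}\,d\mu\,d\mu.$$
On $Q\times Q'$, the positive terms are at most $C\kappa^2\sqrt{g_Qg_{Q'}}\,e^{-|x_Q-x_{Q'}|/\ell}$. By Young's inequality, their total is at most $C_1\kappa^2\sum g_Qp_Q^2$. In the negative term we keep only pairs in a common cube. This gives
$$I(\mu)\le\sum_Q\big(C_1\kappa^2-c_1\kappa\langle x_Q\rangle\big)g_Qp_Q^2.$$
It suffices to take $\lambda\le c_1/(2C_1+2)$. ∎

### C.2 Proof of Theorem 2

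**Tails on the attractor:** By enlarging $C$, we may assume $s\ge1/\lambda$. Fix $\kappa=\min\{\lambda s,1/\ell\}$. For $r\ge s$, define
$$M(r)=\max_{\mathbf x\in\mathcal A_{N,\ell}}\int\psi_r\,d\mu_{\mathbf x}.$$
Let $\mu$ be the empirical measure of a maximizer, and let $g$ and $I$ refer to $\psi_r$. The trajectory through the maximizer stays in the attractor for positive and negative times. The derivative of $\int\psi_r\,d\mu$ along it therefore vanishes, that is, $I(\mu)=0$. Lemma C.1 gives $\sum g_Qp_Q^2\le Ce^{-\kappa r/2}$.

At most $N$ cubes are occupied, and $\sum_Qg_Q\le Cr^d\ell^{-d}$. By Cauchy–Schwarz,
$$\int g\,d\mu\le C\Big(\sum_Qg_Qp_Q^2\Big)^{1/2}\Big(\sum_{p_Q>0}g_Q\Big)^{1/2}\le C\sqrt{n_*}\,e^{-\kappa r/8}.$$
Since $\psi_r-\psi_{r+1/\kappa}\le eg$, it follows that
$$M(r)\le M(r+1/\kappa)+C\sqrt{n_*}\,e^{-\kappa r/8}.$$
By compactness, $M(r)\to0$ as $r\to\infty$. Summing over $r=s,s+1/\kappa,\dots$ gives $M(s)\le C\sqrt{n_*}e^{-\kappa s/8}$. The tail bound follows because $\psi_s\ge1/2$ on $\{|x|\ge s\}$.

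**Second moment:** Put $h=\sqrt{1+\log n_*}$, and note that $h\le C/\ell$. For $s\ge h$, the tail is at most $Ce^{h^2/2-chs}$. For $s\ge C'h$ with $C'$ large, this is at most $Ce^{-cs/2}$. Integrating gives $m_2\le Ch^2$.

**Dimension one:** Let $\mu$ be the empirical measure of a fixed point, and take $\kappa=1$ and $s\ge1/\lambda$. By averaging over $x_*\in[s/2,3s/4]$, we can choose $x_*$ in this interval with
$$\int e^{-|x-x_*|/\ell}\,d\mu\le8\ell/s\le\ell.$$
Let $\mu^+$ be the restriction of $\mu$ to $[x_*,\infty)$. We have $\int\psi_s'\,b(\cdot,\mu)\,d\mu^+=0$. This integral is $I(\mu^+)$ plus the contribution of pairs with $y<x_*\le x$.

By (C.1), the integrand for such a pair is at most
$$C\ell^{-1}g(x_*)\,e^{-|x-x_*|/\ell}e^{-|y-x_*|/\ell}.$$
Since $g(x_*)\le e^{-s/5}$, these pairs contribute at most $C\ell e^{-s/5}$.

Apply Lemma C.1 to $\mu^+$, using a grid with an endpoint at $x_*$. Its first sum is empty, so $\sum g_Q\mu^+(Q)^2\le C\ell e^{-s/5}$. As $\sum_Qg_Q\le Cs/\ell$, Cauchy–Schwarz gives
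$$\mu([s,s+1])\le C\int g\,d\mu^+\le C\sqrt s\,e^{-s/10}.$$
The same argument applies on the negative half-line, so $m_2(\mu)\le C$. ∎

### C.3 Proofs of the remaining statements

*Proof of Corollary 1.* The upper bounds follow from Theorem 2. For the lower bounds, apply Theorem 1 to $\nu=(\delta_z+\delta_{-z})/2$ with $|z|^2=c_0\log(1/\ell)$. A planar fixed point remains a fixed point when placed in a coordinate plane of $\mathbb R^d$. For the statement in terms of $N$, take $\ell=N^{-1/2}$. ∎

*Proof of Corollary 2.* Let $\Pi\in\mathcal S$. For each $t$, write $\Pi=(\Phi_t)_\#\Pi_t$ with $\Pi_t\in\mathcal S$. The family $\mathcal S$ is tight, and $\mathcal A_{N,\ell}$ attracts bounded sets. Letting $t\to\infty$ shows that $\Pi$ is supported on $\mathcal A_{N,\ell}$. The claim follows from Theorem 2 and the $W_2$-continuity of second moments. ∎

*Proof of Proposition 1.* Dilate $N$ distinct points by a factor tending to infinity. Only the self-interactions survive, so $\int\langle x,b\rangle d\mu=-m_2(\mu)/N+o(1)$. Hence $\alpha'\le1/N$.

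Next put half of the particles at each of $\pm z$, where $|z|=\ell/2$. Then
$$\beta'\ge\int\langle x,b\rangle\,d\mu=\tfrac14e^{-1/2}-\tfrac{\ell^2}8\big(1-e^{-1/2}\big)>\tfrac1{10}.$$
∎
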